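# Computing the Symmetries of Counterfactuals: Identified Sets and Sharp Bounds from the Covariate Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

When a covariate is linked to an outcome only through a latent cause, the data determine the counterfactual map up to a group of diffeomorphisms. Braun, Daoud and Peña (2026) proved this and left open how to compute the group and use it for partial identification. We address this question for smooth distributions, in any dimension and for discrete or continuous covariates. The answer is given in terms of *leaves*, the connected components of the regular level sets of the posterior of the covariate given the outcome. The identified set of almost every outcome is finite or a finite union of leaves. For generic data we determine this set, the closure of the group, and sharp bounds on counterfactual expectations, up to one global orientation when the leaves are curves. For continuous treatments neither genericity nor an orientation is needed, and we obtain a necessary and sufficient condition for point identification. For analytic posteriors the group is either finite or infinite-dimensional.

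## 1 Introduction

A patient takes an antihypertensive drug, and their systolic pressure, diastolic pressure and heart rate are recorded a month later. What would the three readings have been under another drug? A trial that also records a binary baseline marker will rarely settle this question. It may still exclude most answers, and a physician would like to know which ones remain.

Braun, Daoud and Peña (2026) show that the remaining answers correspond to an orbit of a *symmetry group*, consisting of the diffeomorphisms that preserve every covariate-conditional outcome distribution. They prove that the group is transitive when there is no heterogeneity, and trivial when $d+1$ conditional densities of a $d$-dimensional outcome satisfy a determinant condition everywhere. Between these extremes they compute it for one planar family of examples. They list the general computation, and its use for partial identification, as future work.

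We replace the implicit group by objects that can be read off the observed distributions. Our contributions are as follows.

- **Structure of the group (Section 4, Theorem 1).** Data-consistent maps carry leaves to leaves of equal posterior and equal mass, and almost every leaf has finitely many such matches. We find the possible motions within leaves and give explicit symmetries that approximate all of them.
- **Size of the group (Propositions 1 and 2).** Whatever the posterior, the match is unique for a generic marginal density. For analytic posteriors, the topology of the leaves decides whether the group is finite or infinite-dimensional.
- **Sharp bounds (Section 5, Theorem 2).** Bounds on counterfactual expectations reduce to transport problems between matched leaves. We also characterise what approximately consistent models allow (Proposition 3).
- **Continuous treatments (Theorem 3).** Here the description is exact without genericity. Point identification holds if and only if every leaf is a point or an open arc.

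## 2 Background and Problem Setup

**Notation.** We write $T_\#\nu$ for a pushforward and $\mathrm{Diff}^1$ for the group of $C^1$ diffeomorphisms of $\mathbb R^d$. The subvector of $r$ with indices in $J$ is $r_J$. An empty determinant equals one, and $\mathbb R^0$ is a point of unit volume.

**Problem setup.** We observe a covariate $V\in\mathbb R^{d_V}$, a treatment $A$ with finitely many values, and an outcome $Y\in\mathbb R^d$. The model is that of Braun et al. (2026).

**Assumption 1 (Structure).** $Y=f_A(U)$ with every $f_a\in\mathrm{Diff}^1$, the latent $U$ is independent of $A$ given $V$, and $P(A=a\mid V)>0$ almost surely for every $a$.

Let $Y_a=f_a(U)$, with law $\nu_a$ and conditional laws $\nu_{a,v}$ given $V=v$. The data determine these laws. A model is *data consistent* if it satisfies Assumption 1 and reproduces the law of $(V,A,Y)$.

Fix arms $a\ne a'$. The true counterfactual map is $T^f=f_{a'}\circ f_a^{-1}$, and $\mathcal T$ denotes the set of counterfactual maps of data-consistent models. The symmetry group theorem of Braun et al. states that
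$$
\mathcal T=T^f\circ G_a,\qquad G_a=\{M\in\mathrm{Diff}^1: M_\#\nu_{a,v}=\nu_{a,v}\text{ for a.e. }v\}. \tag{1}
$$
The *identified set* of an outcome $y$ is $\mathcal I(y)=\{T(y):T\in\mathcal T\}$.

Fix a countable $\pi$-system $(C_j)$ generating the events of the covariate space. For finite $V$ we use the singletons. The *posterior* in arm $a$ is
$$
r_a(y)=\big(P(V\in C_j\mid Y_a=y)\big)_j .
$$
Its *rank* at $y$ is the dimension of the span of the gradients of its components. The posterior given $U$ is defined in the same way.

**Assumption 2 (Regularity).**

1. $U$ has a positive $C^1$ density.
2. The posterior given $U$ has $C^2$ components.
3. Its rank is constant in a neighbourhood of almost every point.

Both assumptions are in force throughout. Competing models need only satisfy Assumption 1. Each $\nu_a$ then has a positive continuous density $p_a$, and $r_a$ is $C^1$. The *regular set* $\Omega_a$, where the rank of $r_a$ is locally constant, is open and has full measure.

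Condition 3 holds for every analytic posterior. It is also generic when $V$ has $K$ values and the posterior is positive. Indeed, add a linear term $Wu$ to the vector of log-odds. By Fubini's theorem, for almost every matrix $W$ the rank is $\min(d,K-1)$ almost everywhere.

## 3 Related Work

**Point identification.** Nasr-Esfahany et al. (2023) identify counterfactuals for continuous treatments under a full-rank variability condition, which Braun et al. (2026) adapt to discrete treatments. Shrestha and Fu (2024) remove measure-preserving automorphisms in domain translation through a diversity condition. Botvinick-Greenhouse and Yang (2026) show that more than $2d+1$ generic densities determine a diffeomorphism of a compact $d$-manifold. These results give sufficient conditions for uniqueness. We take the invariance of likelihood ratios from this literature and describe what remains when uniqueness fails.

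**Partial identification by transport.** Conditional optimal transport gives sharp bounds when potential outcomes may be coupled freely within each covariate stratum (Ober-Reynolds, 2023; Lin et al., 2025). In our model one map must serve all strata. The closest result is due to Wang and Zhang (2022, Theorem 4), who decompose two-way simultaneous transport by Markov kernels over the level sets of the likelihood ratios. Their bounds are valid here but need not be sharp. A diffeomorphism cannot split a connected component of a level set, nor rearrange the points of a curve freely.

**Volume-preserving maps.** Our proofs use three ideas from geometry. Local divergence-free flows give transitivity (Boothby, 1969). Exchanging adjacent cubes by rotations approximates measure-preserving maps by diffeomorphisms (Brenier and Gangbo, 2003). Components of level sets and their masses are invariants of a function on a symplectic surface (Izosimov, Khesin and Mousavi, 2016). We need the approximation on all leaves at once, by global diffeomorphisms that preserve the posterior exactly.

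## 4 Structure of the Symmetry Group

We begin with the intuition. A patient's two potential outcomes carry the same information about $V$, so a counterfactual map preserves the posterior. Being a diffeomorphism, it sends each connected piece of a level set onto a connected piece. Since it also preserves probability, the two pieces have equal mass.

The freedom within a piece depends on its shape. A surface can be stirred, a circle can only be turned or reflected, and an open arc of finite mass can only be reversed.

**Definition 1 (Leaves).** A *leaf* of arm $a$ is a connected component of a set $\Omega_a\cap\{r_a=\text{const}\}$. We write $L_y$ for the leaf through $y$. A leaf is a submanifold of dimension $k=d-\operatorname{rank}Dr_a$. A leaf of dimension one is a *curve*, called a *circle* if compact and an *arc* otherwise. Circles and leaves with $k\ge2$ are *flexible*.

A set $J$ of $d-k$ indices is *admissible* for $L$ if $Dr_{a,J}$ has rank $d-k$ on $L$. Appendix A.1 shows that it suffices to check this at one point. Let $J(L)$ be the first admissible set in a fixed enumeration, and define the *leaf measure*
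$$
\lambda_L=\frac{p_a}{\sqrt{\det(Dr_{a,J}\,Dr_{a,J}^{\top})}}\;\mathrm{vol}_L,\qquad J=J(L), \tag{2}
$$
where $\mathrm{vol}_L$ is $k$-dimensional surface measure. The *mass* of $L$ is $m(L)=\lambda_L(L)$. If it is finite, we put $\nu_L=\lambda_L/m(L)$.

**Definition 2 (Matching).** The *signature* of a leaf is the triple consisting of its posterior value, $J(L)$ and $m(L)$. Two leaves *match* if their signatures agree. Let $N(y)$ be the number of leaves of arm $a'$ that match $L_y$. The data are *separated* if $N(y)=1$ for almost every $y$.

We orient a curve by calling a tangent vector $e$ positive when $\det\binom{Dr_{a,J(L)}}{e^\top}>0$. On an arc of finite mass, the *quantile* $q(y)$ is the $\nu_L$-probability of the part preceding $y$. A *rotation* of a circle advances every point by the same amount of leaf measure.

The *orientation* $\varepsilon(T)$ of a map is the sign of $\det DT$. We put $\mathcal E=\{\varepsilon(T):T\in\mathcal T\}$, and write $G_a^+$ for the orientation-preserving subgroup of $G_a$.

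Two kinds of region carry explicit symmetries.

- A *box* is an open set $B\subset\Omega_a$ with a $C^1$ chart $(t,z):B\to I\times Q$, where $I\subset\mathbb R^{d-k}$ and $Q\subset\mathbb R^k$ are open cubes. We require that $t=r_{a,J}$ for some $J$, that $r_a$ depends only on $t$ in $B$, and, if $k\ge1$, that the chart sends $\nu_a|_B$ to Lebesgue measure.
- A *ring* is an open set $O\subset\Omega_a$ on which some $t=r_{a,J}:O\to I$ is a proper submersion whose fibres are single circular leaves.

**Definition 3 (Elementary symmetries and rearrangements).** An *elementary symmetry* is one of the following maps, extended by the identity, with $\chi\in C_c^\infty(I)$:

- in a box with $k\ge2$, the time-one map of the field $(0,\chi(t)Z(z))$, where $Z$ is smooth, divergence free and compactly supported in $Q$;
- in a ring, the map that advances the circle with label $t$ by $\chi(t)$, with length and direction computed from the index set of the ring.

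They generate a group $G_a^\circ$. The group $\mathcal H_a$ of *rearrangements* consists of the Borel bijections that, for almost every $y$, map $L_y$ onto itself, preserve $\nu_{L_y}$, and act as a rotation if $L_y$ is a circle and as the identity if it is an arc.

Leaves, signatures and both groups are defined from the observed laws, without reference to the unknown $T^f$.

**Theorem 1 (Structure of the symmetry group).**

1. *Every $T\in\mathcal T$ carries each leaf onto a matching leaf. For almost every $y$, both $m(L_y)$ and $N(y)$ are finite.*
2. *Let $y$ be such a point. If $L_y$ is not an arc, then $\mathcal I(y)$ is a nonempty union of matching leaves. In particular, if $N(y)=1$, then $\mathcal I(y)$ is the matching leaf.*
3. *If $L_y$ is an arc, then $\mathcal I(y)$ is contained in the set of points of quantile $q(y)$ or $1-q(y)$ on the matching arcs. If $N(y)=1$ and these points are denoted by $y_+$ and $y_-$, then $\mathcal I(y)=\{y_\varepsilon:\varepsilon\in\mathcal E\}$.*
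4. *$G_a^\circ$ is contained in $G_a^+$ and is a dense subgroup of $\mathcal H_a$ for convergence in probability. For separated data,*
$$
G_a^\circ\subset G_a^+\subset\mathcal H_a,
$$
*so these three groups have the same closure. If in addition no leaf is a curve, then $G_a\subset\mathcal H_a$.*

Without heterogeneity there is a single leaf, and part 2 recovers the transitivity result of Braun et al. for $d\ge2$.

Separation holds whenever the regular level sets are connected. Otherwise it can fail only through exact ties between masses, and small perturbations remove these ties. To state this, take nonnegative $\phi_i\in C_c^\infty(\mathbb R^d)$ such that, for each point and each neighbourhood of it, some $\phi_i$ is positive at the point and supported in the neighbourhood. Scale them so that $\sum_i\|\phi_i\|_{C^1}$ is finite and as small as desired.

**Proposition 1 (Separation is generic).** *Let $\xi_i$ be independent and uniform on $[0,1]$. Replace the latent density $p$ by $p_\xi\propto p\exp(\sum_i\xi_i\phi_i)$, keeping $f$ and the conditional laws of $V$ given $U$ and of $A$ given $(U,V)$. Almost surely, the resulting data are separated.*

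Thus, for generic positive conditional densities with $K\le d-1$ covariate values, almost every identified set is a single connected manifold of dimension $d-K+1$.

**Proposition 2 (Finite or infinite-dimensional).**

1. *If some leaf is flexible, then $G_a$ contains an abelian subgroup parametrised injectively by $C_c^\infty(\mathbb R)$.*
2. *If no leaf is flexible and the posterior given $U$ is real-analytic, then $G_a$ is finite. For every $y\in\Omega_a$ with $m(L_y)<\infty$, its order is at most $N(y)$ if the leaves are points, and at most $2N(y)$ if they are arcs.*
3. *Every finite subgroup of $O(d)$ occurs as $G_a$ for an analytic model with finite $V$, with equality in the first bound.*

So in the analytic case the rotation group $SO(2)$, for example, is never the whole symmetry group. Moreover, one outcome at which the posterior has rank $d$ and $N(y)=1$ gives point identification at every outcome.

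## 5 Sharp Bounds on Counterfactuals

Pointwise identified sets do not determine the range of a population quantity, because one diffeomorphism must make all the pointwise choices together. Consider
$$
\theta(T)=\int c(y,T(y))\,d\nu_a(y),\qquad \Theta=\{\theta(T):T\in\mathcal T\}.
$$
We assume that $c$ is continuous and $|c(y,y')|\le b(y)+b'(y')$ for nonnegative $b\in L^1(\nu_a)$ and $b'\in L^1(\nu_{a'})$. Examples are the expected harm $E(Y_{a,1}-Y_{a',1})_+$ and the mean squared individual effect, when the corresponding moments exist.

For matching leaves $L,L'$ of finite mass, define a set of couplings $\Pi_\varepsilon(L,L')$ as follows.

- If the leaves are not curves, it contains all couplings of $\nu_L$ and $\nu_{L'}$.
- If they are curves, it contains the couplings induced by measure-preserving homeomorphisms $L\to L'$ of orientation $\varepsilon$. There is one for arcs and a one-parameter family for circles.

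For $T\in\mathcal T$, put
$$
\underline\theta(T)=\int\Big(\inf_{\gamma\in\Pi_{\varepsilon(T)}(L_y,\,T(L_y))}\int c\,d\gamma\Big)\,d\nu_a(y), \tag{3}
$$
and define $\overline\theta(T)$ with a supremum. These numbers depend on $T$ only through its orientation and its choice among the finitely many matches of each leaf.

**Theorem 2 (Sharp bounds).**

1. *We have*
$$
\bigcup_{T\in\mathcal T}\big(\underline\theta(T),\overline\theta(T)\big)\;\subset\;\Theta\;\subset\;\bigcup_{T\in\mathcal T}\big[\underline\theta(T),\overline\theta(T)\big].
$$
2. *For separated data, $T(L_y)$ in (3) is the unique matching leaf. There is then one interval for each $\varepsilon\in\mathcal E$, and a single interval if no leaf is a curve.*
3. *Suppose that the data are separated and no leaf is a curve. Then the weak closure of the set of data-consistent joint laws of $(Y_a,Y_{a'})$ consists exactly of the couplings of $\nu_a$ and $\nu_{a'}$ under which the two outcomes almost surely lie on matching leaves.*

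Every value strictly inside one of these intervals is therefore attained by a model that fits the data exactly.

For a treatment such as a dose, continuity selects both the matching leaf and the orientation. Let the treatment range over an interval, and suppose that the law of $(V,Y_s)$ is known for every dose $s$. We require the true and the competing outcome functions to be jointly continuous in $(s,u)$, to lie in $\mathrm{Diff}^1$ for each $s$, and to reproduce these laws.

**Theorem 3 (Continuous treatments).** *In this setting let $y\in\Omega_a$ with $m(L_y)<\infty$. Let $L'_y$ be the set of endpoints $y_{a'}$ of continuous paths $s\mapsto y_s\in\Omega_s$ that start at $y_a=y$ and keep $r_s(y_s)$ constant. Then $L'_y$ is a leaf, and the following hold.*

1. *The identified set of $y$ is $L'_y$, unless $L_y$ is an arc. In that case it is the point of quantile $q(y)$ on $L'_y$.*
2. *The sharp bounds on $\theta$ are given by (3) and its upper analogue, using $\Pi_+(L_y,L'_y)$. Every value strictly between them is attained.*
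3. *The counterfactual map is point identified if and only if no leaf is flexible.*

For finite $V$, the variability condition of Nasr-Esfahany et al. (2023) forces rank $d$ everywhere, so that all leaves are points. Under Assumption 2, part 3 replaces this sufficient condition by an exact one.

A fitted model is usually consistent only approximately. For finite $V$, measure its error in total variation norm by
$$
\Delta(T)=\sum_vP(V=v)\,\|T_\#\nu_{a,v}-\nu_{a',v}\|.
$$

**Proposition 3 (Approximate consistency).** *Let $d\ge2$ and let $V$ be finite. A coupling $\gamma$ of $\nu_a$ and $\nu_{a'}$ is a weak limit of laws $(\mathrm{id},T_n)_\#\nu_a$, with $T_n\in\mathrm{Diff}^1$ and $\Delta(T_n)\to0$, if and only if $r_a(y)=r_{a'}(y')$ holds $\gamma$-almost surely.*

Equality of posteriors thus survives small errors of fit. The further restrictions from connectedness and from the ordering of curves do not, unless the maps are constrained in some other way. If the regular level sets are connected and none is a curve, the exact and approximate descriptions agree.

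## 6 Examples

Let $U\sim\mathcal N(e_1,I_d)$ and $f_a=f_{a'}=\mathrm{id}$. Let $V$ be binary with log-odds $\ell(U)$.

**A circle or two points.** Take $d=2$. If $\ell(u)=|u|^2$, each regular level set is one circle, and $\mathcal I(y)$ is the circle through $y\ne0$ centred at the origin. If $\ell(u)=u_1$, the leaves are vertical lines and the reflection $u_2\mapsto-u_2$ is a symmetry. Hence $\mathcal I(y)=\{(y_1,\pm y_2)\}$, as in the two-sector example of Braun et al.

**Point identification from a binary covariate.** Take $d=2$ and $\ell(u)=u_1u_2$. A nonzero level set of $\ell$ consists of two arcs $L$ and $-L$ of finite mass, with $L\subset\{u_1>0\}$. The denominator in (2) is even, and $p(u)/p(-u)=e^{2u_1}>1$ on $L$. Hence $m(L)>m(-L)$.

Every symmetry therefore preserves each of these arcs, and so each open quadrant and each half-axis. Its derivative at the origin is diagonal with positive entries, so it preserves orientation. Theorem 1 gives $G_a=\{\mathrm{id}\}$. Here two covariate values suffice, although the posterior has rank less than $d$ everywhere.

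**Strictly tighter bounds.** Take $d=3$ and $\ell(u)=u_1^2$. The leaves are the planes $\{u_1=s\}$ with $s\ne0$. The masses at $s$ and $-s$ have ratio $e^{2s}\neq1$. Every data-consistent model thus has $Y_{a',1}=Y_{a,1}$, and Theorem 2 gives the sharp bounds $0$ and $8$ for $E|Y_{a'}-Y_a|^2$. Couplings that only preserve the posterior can reverse the sign of the first coordinate with probability $2P(U_1<0)\approx0.32$.

## 7 Discussion

We assume more smoothness than is needed for (1). Some smoothness is necessary for a description by leaves: Avila (2010) remarks that a generic continuous area form on a surface has no nontrivial symmetry, even though no covariate is involved.

For discrete treatments two global questions remain. When the data are not separated, we do not decide which of the finitely many matches of a leaf are realised. When leaves are curves, we give no general procedure for finding $\mathcal E$. The second question disappears if counterfactual maps are assumed to preserve orientation, as they do for triangular monotone and optimal transport outcome functions. Neither question arises for continuous treatments.

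All results concern population distributions. Estimating the leaves and the bounds is a natural next step. Proposition 3 indicates where a restriction on the complexity of the maps will be needed.

## Appendix A Proofs

### A.1 Leaves

Unsubscripted symbols $\nu,p,r,\Omega$ refer to the latent or to any one arm. A set is *saturated* if it is a union of leaves.

**Lemma 1 (Boxes).** *Let $y\in\Omega$, and let the rows of $Dr_J(y)$ be a basis of the span of the posterior gradients. Then $y$ lies in arbitrarily small boxes with index set $J$.*

*Proof.* Work first in the latent space. Complete $t=r_J$ to a $C^2$ chart $(t,w)$ using $k$ Euclidean coordinates. The rank is constant near $y$, so $\partial r_j/\partial w=0$ for every $j$. Thus $r$ depends only on $t$ in a product neighbourhood.

The density $\rho(t,w)$ of $\nu$ in this chart is positive and $C^1$. If $k\ge1$, set $z_1=\int_{w_1(y)}^{w_1}\rho(t,s,w_2,\dots,w_k)\,ds$ and $z_i=w_i$ for $i>1$. This change of coordinates is $C^1$ with Jacobian $\rho$, so it turns $\nu$ into Lebesgue measure. Restrict to a product of cubes. Composition with $f_a^{-1}$ gives boxes in arm $a$. ∎

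Call the sets $\{t=\text{const}\}$ in a box *plaques*. A level set of $r$ meets a box in at most one plaque. Hence leaves are embedded submanifolds, each level set contains countably many leaves, and any two points of a leaf are joined by a finite chain of overlapping plaques. For every $J'$, the rank of $Dr_{J'}$ is constant on plaques and therefore on leaves.

For any admissible $J$, let $\lambda_L^J$ be given by formula (2). It assigns to a tangent frame $e_1,\dots,e_k$ the volume
$$
p\,|\det(w_1,\dots,w_{d-k},e_1,\dots,e_k)|, \tag{4}
$$
where the $w_i$ are any vectors that $Dr_J$ sends to the standard basis. To see this, choose the $w_i$ orthogonal to $L$; adding tangent vectors to them does not change (4).

In a box with index set $J$ and $k\ge1$, this measure is $dz$ on each plaque. Changing $J$ multiplies it by a factor that is constant on plaques. So finiteness of the mass, and the normalised measure $\nu_L$, do not depend on $J$.

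**Lemma 2 (Invariance).** *A map $T\in\mathrm{Diff}^1$ lies in $\mathcal T$ if and only if*
$$
T_\#\nu_a=\nu_{a'}\quad\text{and}\quad r_{a'}\circ T=r_a. \tag{5}
$$
*The same statement with $a'=a$ describes $G_a$. A map satisfying (5) carries leaves to matching leaves and leaf measures to leaf measures. Its orientation on every curve is $\varepsilon(T)$.*

*Proof.* By (1), $T\in\mathcal T$ exactly when $(V,T(Y_a))$ and $(V,Y_{a'})$ have the same law. This means that $T_\#\nu_a=\nu_{a'}$ and $T_\#(r_{a,j}\nu_a)=r_{a',j}\nu_{a'}$ for all $j$. By continuity and full support, this is (5).

Now (5) gives $Dr_{a'}(T)\,DT=Dr_a$ and $p_{a'}(T)\,|\det DT|=p_a$. The first identity shows that regular points, leaves and admissible sets correspond. Both together show that (4) is preserved. On a curve, $e$ is positive exactly when $\det(w_1,\dots,w_{d-1},e)>0$, which proves the last claim. ∎

The same computation applies to $f_a$. Conjugation by $f_a$ therefore carries leaves, boxes, rings and all our groups from the latent space to arm $a$. We pass between the two freely and drop the subscript on the groups.

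Fix countably many boxes $B_n$, with index sets $J_n$ and charts onto $I_n\times Q_n$. Choose them so that, for each $J$, those with $J_n=J$ cover the open set $\Omega^J$ where $J$ is admissible.

**Lemma 3 (Disintegration).** *The signature of $L_y$ is Borel in $y$. For almost every $y$, the mass of $L_y$ is finite and only finitely many leaves share its signature. The kernel $y\mapsto\nu_{L_y}$ is Borel, and for every saturated Borel set $S$ and Borel $h\ge0$,*
$$
\int_S h\,d\nu=\int_S\Big(\int h\,d\nu_{L_y}\Big)d\nu(y). \tag{6}
$$

*Proof.* Let $O_n$ be the union of the leaves meeting $B_n$. If one point of a plaque is interior to $O_n$, then all nearby plaques of that box lie in $O_n$, so the whole plaque is interior. Following chains of plaques shows that $O_n$ is open.

The map $r_{J_n}:O_n\to I_n$ is a submersion whose fibres are single leaves $L_{n,t}$. Split $O_n$ into countably many Borel pieces, each inside a box with index set $J_n$. Fubini's theorem, or a change of variables if $k=0$, gives
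$$
\int_{O_n}h\,d\nu=\int_{I_n}\int_{L_{n,t}}h\,d\lambda^{J_n}\,dt,
$$
with an inner integral that is Borel in $t$. Taking $h=1$ shows that almost every leaf has finite mass. The measurability claims and (6) follow, since the sets $O_n$ are saturated and cover $\Omega$.

Next let $\kappa_J(t)$ be the total $\lambda^J$-mass of all leaves in $\Omega^J$ on which $r_J=t$. The same computation shows that $\kappa_J$ is the density of $(r_J)_\#(\nu|_{\Omega^J})$. Hence $\kappa_J(r_J(y))<\infty$ for almost every $y\in\Omega^J$. For $J=J(L_y)$, each leaf with the signature of $L_y$ contributes $m(L_y)>0$ to this number. There are thus finitely many. ∎

### A.2 Elementary Symmetries

**Lemma 4 (Transitivity).** *Every circle lies in a ring. The group $G^\circ$ is contained in $G^+\cap\mathcal H$ and acts transitively on each flexible leaf. Each of its elements is joined to the identity by a path $M_s\in G^\circ$ with $M_s(y)$ jointly continuous.*

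*Proof.* Work in the latent space. Let $L$ be a circle and $J=J(L)$. Define a $C^1$ vector field $X$ on $\Omega^J$ by
$$
p\,\langle X,e\rangle=\det\binom{Dr_J}{e^\top}\qquad\text{for all }e\in\mathbb R^d.
$$
It is tangent to the leaves and has unit $\lambda^J$-speed. Let $\Phi$ be its flow. Then $L$ is an orbit of period $m=m(L)$.

Take a box around $y\in L$. For $x$ near $y$, the point $\Phi^m(x)$ is close to $x$ and has the same label $t$, so it lies in the same plaque. Hence $\Phi^m(x)=\Phi^s(x)$ for some $|s|<m/2$, and $x$ is periodic with period less than $2m$. The leaves through a smaller box thus form an open union of circles. The map $r_J$ is proper on this union, because the leaves over a compact set of labels are obtained by flowing a compact transversal for times in $[0,2m]$. So the union is a ring.

A ring symmetry is the time-one map of the compactly supported $C^1$ field $\chi(r_J)X$. A box symmetry is smooth and compactly supported in a $C^1$ chart. Both are orientation-preserving $C^1$ diffeomorphisms that preserve every leaf and its measure. By (6) and Lemma 2 they lie in $G^+\cap\mathcal H$. Replacing $\chi$ by $s\chi$ in each factor of a product gives the required path.

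Transitivity on circles is immediate. Let $k\ge2$. Near a point of $Q$, each coordinate vector field agrees with a field $(\partial_jH)\partial_i-(\partial_iH)\partial_j$, where $H$ is a cut-off linear function. These fields are divergence free and compactly supported. The orbits of $G^\circ$ are therefore open in the leaf, and the leaf is connected. ∎

For the approximation we use a countable group of discontinuous maps. Consider a box $B_n$ with $k\ge2$, an open rectangle $R\subset Q_n$ whose vertices lie on a dyadic grid of $Q_n$, and two coordinates $i\ne j$. The associated *half-turn* acts on $I_n\times R$ by reflecting both $z_i$ and $z_j$ about the centre of $R$. It fixes all other points.

Also fix countably many rings covering all circles. A *rational shift* advances all circles in one of these rings by the same rational amount and fixes all other points.

Let $\Gamma$ be the countable group generated by the half-turns and rational shifts. Its elements are Borel bijections that preserve every leaf and its measure. It acts trivially on points and arcs, and as a dense group of rotations on each circle.

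**Lemma 5 (Approximation on one leaf).** *Let $L$ have finite mass and dimension at least two. Then $\Gamma|_L$ is dense, for convergence in probability, in the group $\mathrm{Aut}(L)$ of $\nu_L$-preserving bijections modulo null sets. The laws $(\mathrm{id},g)_\#\nu_L$ with $g\in\Gamma$ are weakly dense among the couplings of $\nu_L$ with itself.*

*Proof.* We use two standard facts (Kechris, 1995, Section 17.F). The group $\mathrm{Aut}(L)$ is a topological group. Any two Borel subsets of $L$ of equal measure are isomorphic as measure spaces modulo null sets. Let $\overline\Gamma$ be the closure of $\Gamma|_L$.

*Step 1: automorphisms supported in a plaque.* Identify a plaque of some $B_n$ with the cube $Q_n$, and let $g$ be an automorphism supported there. Let $(E_j)$ be a dyadic partition. Approximate the sets $g^{-1}(E_j)$ in measure by a partition $(F_j)$ into unions of cubes of a finer dyadic grid, with $|F_j|=|E_j|$.

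Some permutation of the fine cubes carries each $F_j$ to $E_j$. It is a product of transpositions of cubes that share a face. Since $k\ge2$, two such cubes are exchanged by a half-turn of their union. Thus an element of $\Gamma$ sends all but an arbitrarily small fraction of the points into the same $E_j$ as $g$ does. Refining $(E_j)$ gives $g\in\overline\Gamma$.

*Step 2: swaps.* A *swap* is a measure-preserving involution that exchanges two disjoint sets $E,F$ and fixes the rest. Suppose first that $E\subset P_0$ and $F\subset P_l$, where $P_0,\dots,P_l$ is a chain of overlapping plaques of the boxes $B_n$. Suppose also that $\nu_L(E)$ is less than half the measure of every overlap $P_i\cap P_{i+1}$. We show by induction on $l$ that the swap lies in $\overline\Gamma$.

The case $l=0$ is Step 1. Otherwise choose $E'\subset(P_0\cap P_1)\setminus F$ with the measure of $E$. Choose an automorphism $h$ supported in $P_0\setminus F$ with $h(E)=E'$. Then $h\in\overline\Gamma$, and conjugation by $h$ gives a swap of $E'$ and $F$, to which the induction hypothesis applies.

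An arbitrary swap splits into countably many disjointly supported swaps of this kind. It is the limit of their finite products, so it lies in $\overline\Gamma$.

*Step 3: all automorphisms.* Let $g\in\mathrm{Aut}(L)$ and let $(E_j)$ be a finite partition. Swap $g^{-1}(E_1)\setminus E_1$ with $E_1\setminus g^{-1}(E_1)$, and continue inductively in the complement of $E_1$. This gives a product of swaps that carries every $g^{-1}(E_j)$ onto $E_j$. Use partitions whose cells have small diameter, apart from one cell of small measure. It follows that $g\in\overline\Gamma$.

*Step 4: couplings.* Given a coupling $\gamma$ and such a partition, split each $E_i$ into pieces of measures $\gamma(E_i\times E_j)$, indexed by $j$. Likewise split each $E_j$ into pieces of these measures, indexed by $i$. Mapping corresponding pieces onto each other gives an automorphism whose graph law agrees with $\gamma$ on every $E_i\times E_j$. Refine the partition and apply Step 3. ∎

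The next lemma assembles separate choices on the leaves into one diffeomorphism.

**Lemma 6 (Patching).** *Let $y\mapsto g_y\in\Gamma$ be Borel and constant on leaves. Then $y\mapsto g_y(y)$ agrees with an element of $G^\circ$ outside a set of arbitrarily small probability.*

*Proof.* Call a $\nu$-preserving bijection *approximable* if it has this property. Products of approximable maps are approximable, because
$$
\nu(gh\ne g'h')\le\nu(g\ne g')+\nu(h\ne h').
$$
For a saturated Borel set $S$, let $g^S$ equal $g$ on $S$ and the identity elsewhere. It preserves $\nu$ by (6), and $(gh)^S=g^Sh^S$. We claim that $g^S$ is approximable for every $g\in\Gamma$. It suffices to treat the generators.

In the box or ring of a generator, $S$ has the form $\{t\in E\}$. The set $E$ is Borel because $t$ has continuous local sections. By regularity of finite measures, there is $\chi\in C_c^\infty(I)$ such that $\chi(t)=1_E(t)$ outside a set of arbitrarily small $\nu$-measure. For a rational shift by $s$, the ring symmetry with function $s\chi$ is the required approximation.

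For a half-turn, we may assume that $R=\prod_i(-b_i,b_i)$ and that the reflected coordinates are $z_1,z_2$. Put
$$
H_n=\big((z_1/b_1)^{2n}+(z_2/b_2)^{2n}\big)^{1/n},\qquad W_n=(-\partial_2H_n,\partial_1H_n,0,\dots,0).
$$
On the punctured $(z_1,z_2)$-plane, the flow of $W_n$ commutes with multiplication by every nonzero scalar. Its orbits, the level curves of $H_n$, therefore have a common period $\tau_n$. Multiplication by $-1$ acts on each orbit as a time shift of order two, so it is the time-$\tau_n/2$ map.

Choose smooth compactly supported functions $\beta_n$ on $(0,1)\times\prod_{i\ge3}(-b_i,b_i)$ that eventually equal one on every compact subset. The fields
$$
Z_n=\tfrac12\tau_n\,\beta_n(H_n,z_3,\dots,z_k)\,W_n
$$
are smooth, divergence free and compactly supported in $R$. Since $H_n\to\max_{i\le2}(z_i/b_i)^2$, their time-one maps eventually equal the half-turn at almost every $z$. For large $n$, the box symmetry of $\chi(t)Z_n(z)$ approximates $g^S$. This proves the claim.

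Finally, enumerate $\Gamma=\{g_1,g_2,\dots\}$ and put $S_i=\{y\in\Omega:g_y=g_i\}$. The given map agrees with $g_1^{S_1}\cdots g_n^{S_n}$ on $S_1\cup\dots\cup S_n$, whose probability tends to one. ∎

### A.3 Theorem 1: Structure of the Symmetry Group

*Proof.* Part 1 follows from Lemmas 2 and 3, because $T^f$ is a signature-preserving bijection between the leaves of the two arms.

For part 2, the group $G_a^\circ$ is transitive on $L_y$ by Lemma 4, trivially so for a point. Since $T\circ G_a^\circ\subset\mathcal T$ for every $T\in\mathcal T$, we get
$$
\mathcal I(y)=\bigcup_{T\in\mathcal T}T(L_y).
$$

For part 3, Lemma 2 shows that $T|_{L_y}$ preserves the leaf measure and has orientation $\varepsilon(T)$. The quantile of $T(y)$ is thus $q(y)$ if $\varepsilon(T)=+$, and $1-q(y)$ otherwise.

For part 4, the inclusion $G_a^\circ\subset G_a^+\cap\mathcal H_a$ is in Lemma 4. Let $h\in\mathcal H_a$ and $\delta>0$. By Lemma 5 and the action of $\Gamma$ on curves and points, for almost every $y$ some $g\in\Gamma$ satisfies
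$$
\int\min(1,|g-h|)\,d\nu_{L_y}<\delta.
$$
Let $g_y$ be the first such element, or the identity if there is none. This choice is Borel and constant on leaves. By (6) and Lemma 6, some $M\in G_a^\circ$ satisfies $\int\min(1,|M-h|)\,d\nu_a<2\delta$. This proves density.

For separated data, every $M\in G_a$ maps almost every leaf onto itself and preserves its measure. If $M\in G_a^+$, it also preserves the orientation of each curve, so it rotates circles and fixes arcs of finite mass. The remaining inclusions follow. ∎

### A.4 Proposition 1: Separation Is Generic

*Proof.* The ratio $p_\xi/p$ is $C^1$ and bounded away from zero and infinity. Both assumptions therefore persist. The leaves, their index sets and the finiteness of their masses are unchanged.

Fix $y$ with $m(L_y)<\infty$, and let $L'\ne L_y$ be a leaf in the same level set. Choose $\phi_i$ positive at $y$ and supported in a box around $y$. It vanishes on $L'$. Ignore the common normalising constant and fix the other coefficients. Then the mass of $L_y$ is strictly increasing in $\xi_i$, while that of $L'$ does not depend on $\xi_i$. A tie thus has probability zero, and there are only countably many $L'$.

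Every leaf that could tie with $L_y$ has the form $L_{n,r_{J_n}(y)}$ from the proof of Lemma 3, and its mass is jointly Borel in $(\xi,y)$. So the event of a tie is jointly measurable, and Fubini's theorem completes the proof. ∎

### A.5 Proposition 2: Finite or Infinite-Dimensional

As in the point identification proof of Braun et al., finiteness of mass produces periodicity. We then use three published results.

- A homeomorphism of a connected manifold under which every point is periodic has finite order (Montgomery, 1937).
- A finite-order homeomorphism of a connected manifold that fixes a nonempty open set pointwise is the identity (Newman, 1931).
- The connected components of a semianalytic set form a locally finite family (Bierstone and Milman, 1988, Section 2).

*Proof.* **Part 1.** In a ring, the elementary symmetries depend additively on $\chi\in C_c^\infty(I)$, where $\dim I\ge1$. In a box with $k\ge2$, centre $Q$ at zero, fix $\chi\ne0$, and rotate $(z_1,z_2)$ through the angle $\chi(t)\beta(|z|)$. For $\beta\in C_c^\infty((0,\delta))$ with $\delta$ small, these maps are elementary symmetries and depend additively on $\beta$.

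Both parametrisations are injective. A nonzero compactly supported function takes arbitrarily small nonzero values, and on its support the periods of the rotations are bounded below.

**Part 2.** Work in the latent space. Let $h$ be a minor of $Dr$ of the largest size for which some minor is not identically zero. The set $\{h\ne0\}$ is semianalytic, dense and contained in $\Omega$. Hence all leaves have the same dimension, so they are all points or all arcs. By local finiteness, the closures of the components of $\{h\ne0\}$ cover $\mathbb R^d$. So do the closures of the components of $\Omega$.

Put $G^*=G$ if the leaves are points, and $G^*=G^+$ if they are arcs. Suppose that $M\in G^*$ fixes $y\in\Omega$. For $x$ near $y$, the points $x$ and $M(x)$ lie in one box and have the same posterior, so $M(L_x)=L_x$. It follows that $M(x)=x$ whenever $L_x$ is a point or an arc of finite mass. Such $x$ are dense, so $M$ is the identity near $y$. By connectedness and continuity, $M$ fixes pointwise the closure of the component of $\Omega$ containing $y$.

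Now let $M\in G^*$ be arbitrary. By Theorem 1, every component of $\Omega$ contains a point with finite orbit. Some power of $M$ fixes that point, and hence fixes the closure of the component pointwise. Every point of $\mathbb R^d$ is therefore periodic, and $M$ has finite order by Montgomery's theorem.

If $M$ fixes a point of $\Omega$, it fixes an open set, and Newman's theorem gives $M=\mathrm{id}$. Thus $G^*$ acts freely on $\Omega$. When $m(L_y)<\infty$, the $G^*$-orbit of $y$ has at most one point on each of the $N(y)$ leaves with the signature of $L_y$. Hence $|G^*|\le N(y)$. Finally, $G^+$ has index at most two in $G$.

**Part 3.** Let $F\subset O(d)$ be finite. Let $q_1(u),\dots,q_n(u)$ be the coefficients of $\prod_{g\in F}(\zeta_0+\langle\zeta,gu\rangle)$ as a polynomial in $(\zeta_0,\zeta)$. By unique factorisation, the level sets of $(q_1,\dots,q_n)$ are the $F$-orbits.

Take $U$ standard Gaussian, $f_a=f_{a'}=\mathrm{id}$, and a posterior proportional to $(1,e^{q_1},\dots,e^{q_n})$. Then $F\subset G$, all leaves are points, and part 2 gives $|G|\le N(y)\le|F|$. ∎

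### A.6 Theorem 2: Sharp Bounds

*Proof.* On couplings with fixed marginals under which $b$ and $b'$ are integrable, the functional $\gamma\mapsto\int c\,d\gamma$ is weakly continuous. This follows by truncation from
$$
|c|\,1_{\{|c|>2n\}}\le2b\,1_{\{b>n\}}+2b'\,1_{\{b'>n\}}.
$$
By (6), this applies to $(\nu_a,\nu_{a'})$ and, for each $T\in\mathcal T$, to $(\nu_{L_y},\nu_{T(L_y)})$ for almost every $y$.

**Parts 1 and 2.** Fix $T\in\mathcal T$. For almost every $y$, the couplings $(\mathrm{id},T\circ g)_\#\nu_{L_y}$ with $g\in\Gamma$ form a dense subset of $\Pi_{\varepsilon(T)}(L_y,T(L_y))$. For $k\ge2$ this is Lemma 5. For circles it is the density of the rational shifts, and for arcs and points there is only one coupling. The integrand of (3) therefore equals
$$
\inf_{g\in\Gamma}\int c(x,T(g(x)))\,d\nu_{L_y}(x).
$$
This is measurable in $y$, and its absolute value is at most the integrable function $\int(b+b'\circ T)\,d\nu_{L_y}$. Taking $g=\mathrm{id}$ gives $\underline\theta(T)\le\theta(T)$, and similarly $\theta(T)\le\overline\theta(T)$. This proves the second inclusion.

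For $\delta>0$, choose on each leaf the first $g\in\Gamma$ that comes within $\delta$ of the infimum. By (6), the resulting map has total cost at most $\underline\theta(T)+\delta$. Lemma 6 and continuity give $M\in G_a^\circ$ with $\theta(T\circ M)<\underline\theta(T)+2\delta$. The same argument applies to the supremum.

By Lemma 4 the group $G_a^\circ$ is path connected, so $\{\theta(T\circ M):M\in G_a^\circ\}$ is an interval. It thus contains $(\underline\theta(T),\overline\theta(T))$. This proves part 1, and part 2 follows from Theorem 1.

**Part 3.** Write $\sigma_a(y)$ for the signature of $L_y$. Data-consistent laws satisfy $\sigma_a(y)=\sigma_{a'}(y')$ almost surely. This condition says that every rectangle $\{\sigma_a\in E\}\times\{\sigma_{a'}\notin E\}$ is null. With fixed marginals, weak convergence implies convergence on Borel rectangles, because indicators can be approximated in $L^1$ by bounded continuous functions. The condition is therefore closed.

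Conversely, let $\gamma$ satisfy it. Fix $T\in\mathcal T$ and pull the second coordinate back by $T$. This gives a coupling of $\nu_a$ with itself whose two coordinates have the same signature. Condition on that signature, and write $\gamma_y$ for the conditional law at $\sigma_a(y)$. By separation and (6), both marginals of $\gamma_y$ equal $\nu_{L_y}$ for almost every $y$.

Let $g_y$ be the first $g\in\Gamma$ for which $(\mathrm{id},g)_\#\nu_{L_y}$ is within $\delta$ of $\gamma_y$ in the bounded Lipschitz metric. It exists by Lemma 5, or trivially if the leaf is a point. The metric is convex, so the graph law of $y\mapsto g_y(y)$ is within $\delta$ of the pulled-back coupling. Apply Lemma 6, let $\delta\to0$, and compose with $T$. ∎

### A.7 Theorem 3: Continuous Treatments

*Proof.* Consider doses between $a$ and $a'$, and extend all families constantly to $s\in\mathbb R$. By invariance of domain applied to $(s,u)\mapsto(s,f_s(u))$, the inverses $f_s^{-1}$ are jointly continuous. Put $T_s=f_s\circ f_a^{-1}$.

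For a path $y_s$ as in the theorem, $T_s^{-1}(y_s)$ is a continuous path in $\Omega_a$ along which $r_a$ is constant. It therefore stays in $L_y$. Conversely, every path in $L_y$ starting at $y$ gives such a path $y_s$. Hence $L'_y=T^f(L_y)$.

Let $h$ be a competing outcome function, and put $M_s=T_s^{-1}\circ h_s\circ h_a^{-1}$. Then $M_s\in G_a$, the family is jointly continuous, and $M_a=\mathrm{id}$. The same path argument shows that $M_s$ maps every leaf onto itself. By homotopy invariance of the degree, both $M_s$ and $T_s$ preserve orientation. So $M_{a'}$ rotates every circle and fixes every arc of finite mass.

Conversely, let $M\in G_a^\circ$. By Lemma 4 there is a jointly continuous path $M_s\in G_a^\circ$ with $M_a=\mathrm{id}$ and $M_{a'}=M$. The outcome function $h_s=T_s\circ M_s\circ f_a$ reproduces all the given laws and has counterfactual map $T^f\circ M$.

Thus every achievable map has orientation $+$ and sends $L_y$ to $L'_y$, and all of $T^f\circ G_a^\circ$ is achievable. Parts 1 and 2 now follow as in the proofs of Theorems 1 and 2.

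If no leaf is flexible, then $M_{a'}$ fixes almost every point and hence is the identity. If some leaf is flexible, then $G_a^\circ$ is nontrivial by Lemma 4. This proves part 3. ∎

### A.8 Proposition 3: Approximate Consistency

*Proof.* Let $c(y,y')=\sum_v|r_{a,v}(y)-r_{a',v}(y')|$, which is bounded and continuous. Put $D(T)=\int c(y,T(y))\,d\nu_a(y)$. Since $P(V=v)\nu_{a,v}=r_{a,v}\nu_a$, we have
$$
\Delta(T)=\sum_v\|T_\#(r_{a,v}\nu_a)-r_{a',v}\,\nu_{a'}\|,\qquad
D(T)=\sum_v\|T_\#(r_{a,v}\nu_a)-r_{a',v}\,T_\#\nu_a\|.
$$
The posterior components sum to one, so
$$
|\Delta(T)-D(T)|\le\|T_\#\nu_a-\nu_{a'}\|\le\Delta(T).
$$
If $\Delta(T_n)\to0$, then $D(T_n)\to0$. Every weak limit $\gamma$ of the graph laws thus satisfies $\int c\,d\gamma=0$.

Conversely, suppose that $\int c\,d\gamma=0$. Apply part 3 of Theorem 2 to the model with the same $f$ and the same law of $U$, a randomised treatment and a constant covariate. Its only leaf is $\mathbb R^d$, which has dimension at least two. We obtain $T_n\in\mathrm{Diff}^1$ with $(T_n)_\#\nu_a=\nu_{a'}$ whose graph laws converge to $\gamma$. For these maps,
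$$
\Delta(T_n)=D(T_n)\longrightarrow\int c\,d\gamma=0.
$$
∎
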